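\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
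\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bsig}{\boldsymbol{\varsigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}

\title{Heavy-tailed features as a remedy for\\ corrupted responses in linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression in dimension $d$ with finite-variance noise, where, given the features, each response is independently exposed to arbitrary corruption with probability at most $\eps<1/2$. The features are uncorrupted and need not have any moments. We construct an estimator from two semidefinite programs and bound its error for arbitrary design matrices. For every feature distribution, if any estimator reaches Euclidean error $r$ with $n$ observations, ours reaches $O(r\sqrt{\log n})$ with $O(nd\log(nd))$ observations. For a single linear functional, the factor $\sqrt{\log n}$ disappears. If $\eps>0$ is fixed and every projection of the features has tail probability at least of order $t^{-\alpha}$, the error from $n\gtrsim d\log n$ observations is $(d/n)^{1/\alpha}$ up to logarithmic factors, which is minimax optimal for this class. Heavy tails therefore yield polynomial rates in polynomial time under a constant fraction of corruption. For i.i.d.\ symmetric coordinates with tail index $\alpha>2$, the estimator is consistent with $d^{\alpha/2+c}$ observations, whereas no algorithm making polynomially many statistical queries is consistent at sample size $d^{\alpha/2-c}$.
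\end{abstract}

\section{Introduction}

Power-law features are common in economic and biological data, and they are usually regarded as a hazard. Following \citet{Cat12}, a large literature has sought to recover light-tailed guarantees in spite of them, for instance by shrinking the data before fitting a model (\citet{FWZ21}). \citet{ZZ17} asked whether widely spread features help or hurt. They introduced the corrupted generalized linear model (CGLM), showed that corrupted responses at outlying points can ruin the maximum likelihood estimator, and proved that feature shrinkage restores the rate $(d\log n/n)^{1/2}$ under fourth moment conditions. Their corruption is either nearly uncorrelated with the features or is label flipping at a known rate. This leaves two questions. What do heavy tails do when the corruption mechanism is unknown and depends on the features? If they carry useful information, can an efficient method extract it?

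Much depends on what may be corrupted. If the features can be corrupted too, a constant corruption rate leaves an error that does not vanish (\citet{Gao20}); efficient estimators for heavy-tailed designs in that setting are given by \citet{PJL20}. If the corruption is independent of the features, consistent estimation is possible in polynomial time (\citet{SBRJ19}, \citet{DNS21}). Between these cases lies the model in which the corrupted responses occur at random positions but take arbitrary values. There \citet{CKMY21} gave efficient algorithms without distributional assumptions on bounded features, with a prediction error bound that does not vanish at a fixed corruption rate, and \citet{DPT21} treated noiseless responses. The closest work to ours is \citet{DGKPX26}. They discovered that in this model the tail of the design can be exploited, found the optimal rate for Gaussian features, and showed for a wider class of designs that the rate depends on the tail. They also gave evidence of a computational barrier. To our knowledge, it was not known how much of the benefit of the tails is available in polynomial time for a general design.

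The main message of this paper is that almost all of it is available. To see where the benefit comes from, let $\sigma^2$ bound the noise variance and let $\eps$ be the corruption probability. Two coefficient vectors whose predictions at $\bx$ differ by less than $\sigma(\eps/2)^{1/2}$ can produce exactly the same response distribution at $\bx$. At fine scales, the bulk of the sample is thus uninformative, however large it is. The few most extreme observations cannot be trusted either, because too few others can contradict them. What remains is a band of large, but not the largest, features. For features with isotropic directions, our upper and lower bounds on the squared error both take the form
\[
\sigma^2d^2\Big/\sum_{d\,\lesssim\, i\,\lesssim\, d/\eps}\norm{\bx}_{(i)}^2,
\]
up to logarithmic factors in the value and in the ranks, where $\norm{\bx}_{(i)}$ is the $i$th largest feature norm. This is the usual least squares formula restricted to the band. The observations above the band should be shrunk, as \citet{ZZ17} propose, and those below it should be discarded. For a general design the band depends on the direction. We show that a single vector of weights, found by a convex program, serves all directions at once, at the cost of one logarithmic factor.

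Section 2 describes the model. Section 3 constructs the estimator, bounds its error for arbitrary design matrices, and compares it with the best possible estimator for every feature distribution. It also gives statistical and computational lower bounds. Section 4 works out the rates for power-law features, locates the threshold $d^{\alpha/2}$ for independent coordinates, and shows that the logarithmic loss cannot be avoided by statistical query algorithms. All proofs are in Section 5. We consider the regime $n>d$ throughout and assume no sparsity.

\section{Problem setup}

Let $\bX=(\bx_1,\ldots,\bx_n)^\top\in\RR^{n\times d}$ and $y_i=\bx_i^\top\bbeta^*+\xi_i$. We observe $\bX$ and responses $z_1,\ldots,z_n$ such that $z_i=y_i$ whenever an unobserved indicator $o_i$ is zero. If $o_i=1$, then $z_i$ is arbitrary and may depend on $\bbeta^*$ and on all the data. Our only assumption is that, given $\bX$, the pairs $(\xi_i,o_i)$ are independent across $i$ and satisfy
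\begin{equation}
\label{eq:model}
\EE(\xi_i\mid\bX)=0,\qquad \EE(\xi_i^2\mid\bX)\le\sigma^2,\qquad \PP(o_i=1\mid\bX)\le\eps<1/2 .
\end{equation}
This is a linear CGLM in which the corruption $z_i-y_i$ may have any size and any correlation with $\bx_i$. The matrix $\bX$ is either fixed or has i.i.d.\ rows. All our lower bounds hold already when $o_i$ is independent of $(\bx_i,\xi_i)$ and each observation is corrupted without reference to the others.

The following quantities describe the informative band. For nonnegative numbers $a_1,\ldots,a_n$ with decreasing rearrangement $a_{(1)}\ge\cdots\ge a_{(n)}$ and an integer $1\le k\le n$, put
\[
m_k:=\min\{n,\lceil k/\eps\rceil\},\qquad S_k(a_1,\ldots,a_n):=\sum_{i=1}^{m_k}\min\{a_{(i)},a_{(k)}\},
\]
where $m_k=n$ if $\eps=0$. Thus $S_k$ shrinks the $k$ largest values to the $k$th and drops those of rank beyond $m_k$. We measure the error by $\norm{\bA(\widehat\bbeta-\bbeta^*)}_2$ for a given nonzero matrix $\bA$ with $d$ columns. The choice $\bA=\bI$ gives the Euclidean error, and a row vector gives the error in one linear functional. Define
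\[
J_k:=\inf_{\norm{\bA\bv}_2=1}S_k\bigl((\bx_1^\top\bv)^2,\ldots,(\bx_n^\top\bv)^2\bigr),\qquad
N_k:=\frac1d\,S_k\bigl(\norm{\bx_1}_2^2,\ldots,\norm{\bx_n}_2^2\bigr).
\]

\section{Main results}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $t_+=\max(t,0)$, and $\preceq$ denotes the positive semidefinite order. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on a lower bound for $1-2\eps$ and on parameters that are declared fixed. As is customary, we treat a semidefinite program (SDP) of polynomial size as solvable in polynomial time and ignore numerical error. Given a failure probability $\delta\in(0,1)$, set
\begin{equation}
\label{eq:tuning}
\gamma:=\frac{1-2\eps}{16},\qquad L:=\Bigl\lceil\frac4{\gamma^2}\log\frac{4d}\delta\Bigr\rceil,\qquad k:=2dL,\qquad m:=m_k .
\end{equation}
Thus $k\asymp d\log(4d/\delta)$. Our estimator requires $n\ge k$. It uses $\eps$, $\delta$ and $\bA$, but neither $\sigma$ nor the feature distribution.

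\subsection{Arbitrary features}

\paragraph{Step 1: shrinkage.} For $\bw\in[0,1]^n$ let $\bM(\bw):=\sum_iw_i\bx_i\bx_i^\top$, and define the convex set
\[
\cW:=\Bigl\{\bw\in[0,1]^n:\ \sum_{i=1}^nw_i\le m,\quad Lw_i\bx_i\bx_i^\top\preceq\bM(\bw)\ \text{ for all }i\in[n]\Bigr\}.
\]
The budget $m$ limits the bias that corruption can cause. The matrix inequalities limit each weighted leverage score to $1/L$. We solve the SDP
\begin{equation}
\label{eq:design}
\widehat\lambda:=\max\bigl\{\lambda:\ \bw\in\cW,\ \bM(\bw)\succeq\lambda\bA^\top\bA\bigr\},
\end{equation}
which does not involve the responses. The first lemma says that its solution captures the band in all directions simultaneously.

\begin{lem}
\label{lem:design}
For every $\bX$ with $n\ge k$,
\[
\widehat\lambda\ge\frac{c\,J_k}{\min\{\rank(\bA),\ \log(e+n\eps/k)\}} .
\]
\end{lem}

\paragraph{Step 2: imputation.} Given $\bw\in\cW$, shrink the data to $\widetilde\bx_i:=w_i^{1/2}\bx_i$ and $\widetilde z_i:=w_i^{1/2}z_i$, and discard the observations with $\widetilde\bx_i=\bzero$. Let the columns of $\bU$ be an orthonormal basis of the column space of the shrunk design matrix, and let $\bu_i^\top$ be the rows of $\bU$. The leverage scores $\ell_i:=\norm{\bu_i}_2^2$ satisfy $0<\ell_i\le1/L$ and $\sum_i\ell_i\le d$. Put
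\[
\omega_i:=\eps+L\ell_i,\qquad \kappa_i:=1+\gamma/\omega_i,\qquad \eta:=\eps+4\gamma,\qquad \norm{\bt}_\omega^2:=\sum_i\omega_it_i^2 .
\]
We would like to replace some of the $\widetilde z_i$ so that the resulting vector $\bt$ has a small least squares residual, while the replaced observations form a minority in every direction. We use a convex relaxation of this task.

Consider linear functionals on the polynomials of degree at most two in $\bt$. Call such a functional \emph{positive} if it is nonnegative on squares of affine functions, or equivalently on all nonnegative quadratic polynomials. Over functionals $\Lambda$ and $\Lambda_i$, one for each retained $i$, we solve
\begin{equation}
\label{eq:impute}
\text{minimize}\quad\Lambda\bigl[\norm{\bt-\bU\bU^\top\bt}_\omega^2\bigr]
\end{equation}
subject to the following constraints:
\begin{enumerate}
\item[(a)] $\Lambda[1]=1$, and $\Lambda_i$ and $\Lambda-\Lambda_i$ are positive for all $i$;
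\item[(b)] $(\Lambda-\Lambda_i)[(t_i-\widetilde z_i)^2]=0$ for all $i$;
\item[(c)] $\sum_i\kappa_i\Lambda_i\bigl[\{\bu_i^\top(\bU^\top\bt-\btheta)\}^2\bigr]\le\eta\,\Lambda\bigl[\norm{\bU^\top\bt-\btheta}_2^2\bigr]$ for all vectors $\btheta$.
\end{enumerate}
One may read $\Lambda$ as an expectation over imputed vectors and $\Lambda_i$ as its restriction to the event that the $i$th response is replaced. Positivity is a linear matrix inequality. So is (c), since it says that a quadratic polynomial in $\btheta$ is nonnegative. Hence \eqref{eq:impute} is an SDP of size polynomial in $n$. Let $\widehat\bbeta$ be a least squares fit of the imputed responses $\Lambda[t_i]$ on the $\widetilde\bx_i$. If no observation is retained or no minimizer exists, set $\widehat\bbeta=\bzero$.

\begin{lem}
\label{lem:impute}
Assume \eqref{eq:model} and $n\ge k$, and let $\bw\in\cW$ depend on $\bX$ only. Given $\bX$, with probability at least $1-\delta$,
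\[
(\widehat\bbeta-\bbeta^*)^\top\bM(\bw)(\widehat\bbeta-\bbeta^*)\le C\sigma^2k .
\]
\end{lem}

\begin{rem}
Several ingredients have precedents. Downweighting leverage points is classical (\citet{KW82}), and optimal designs are used against uniformly bounded misspecification by \citet{LSW20}. The proof of Lemma \ref{lem:design} combines a reweighting lemma of \citet{CLM15} with randomized rounding in the style of \citet{NRT99}. The spectral constraint on the rejected observations, and a sum-of-squares relaxation that reaches $\eps<1/2$, are due to \citet{CKMY21}. Relaxed imputation appears in \citet{KKM18}. What is new here is the program \eqref{eq:design} with its lower bound by $J_k$, and the leverage-dependent weights $\omega_i,\kappa_i$. These give $\sigma^2k$ rather than $\sigma^2m$ in Lemma \ref{lem:impute} even when the leverage scores far exceed $\eps$.
\end{rem}

From now on, $\widehat\bbeta$ is computed with optimal weights from \eqref{eq:design}. The two lemmas give our first theorem.

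\begin{thm}
\label{thm:fixed}
Assume \eqref{eq:model}. For every $\bX$ with $n\ge k$, with probability at least $1-\delta$,
\[
\norm{\bA(\widehat\bbeta-\bbeta^*)}_2^2\le\frac{C\sigma^2k}{\widehat\lambda}\le\frac{C'\sigma^2k}{J_k}\,\min\bigl\{\rank(\bA),\ \log(e+n\eps/k)\bigr\}.
\]
\end{thm}

\begin{rem}
The proof uses $\EE(\xi_i\mid\bX)=0$ only through $|\EE(\xi_i\mid\bX)|\le\sigma\eps^{1/2}$. For fixed $\eps>0$, Theorem \ref{thm:fixed} therefore covers canonical GLMs with bounded conditional variance whose cumulant function has $b''\ge c$ on $\RR$: apply $(b')^{-1}$ to the responses and enlarge $\sigma$ by a constant factor. No such result holds for logistic regression. There the label probabilities under $\bbeta^*$ and $(1+\eps)\bbeta^*$ differ by at most $\eps$ at every $\bx$, so $\bbeta^*$ is not identifiable under any design.
\end{rem}

We next compare $\widehat\bbeta$ with all other estimators, separately for each feature distribution.

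\begin{thm}
\label{thm:universal}
Let the features be i.i.d.\ from an arbitrary distribution $P$ on $\RR^d$, and let $\sigma,r>0$. Suppose that some estimator $\check\bbeta$ based on $n$ observations satisfies $\norm{\bA(\check\bbeta-\bbeta^*)}_2\le r$ with probability at least $3/4$, for all $\bbeta^*$ and all noise and corruption obeying \eqref{eq:model}. This estimator may know $P$ and $\sigma$ and may take unlimited time. Then, for a large enough constant $C_1$, the estimator $\widehat\bbeta$ based on $n'=\lceil C_1nd\log(4nd/\delta)\rceil$ observations satisfies
\[
\norm{\bA(\widehat\bbeta-\bbeta^*)}_2\le Cr\,\bigl[\min\{\rank(\bA),\ \log(en)\}\bigr]^{1/2}
\]
with probability at least $1-2\delta$.
\end{thm}

\begin{rem}
Thus, once a polynomial increase in the sample size is allowed, computation never costs more than a factor $(\log n)^{1/2}$ in accuracy, and for one linear functional it costs a constant. Corollary \ref{cor:threshold} shows that Gaussian features exhibit this largest possible gap for statistical query algorithms.
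\end{rem}

\subsection{Isotropic features and lower bounds}

We say that $\bx$ has \emph{isotropic directions} if $\EE(\bx\bx^\top\mid\norm{\bx}_2)=\norm{\bx}_2^2\,\bI/d$. This involves no moment assumption. It holds whenever the law of $\bx$ is invariant under permutations and sign changes of the coordinates, as for the multivariate $t$ distribution and for i.i.d.\ symmetric coordinates. For such features we obtain matching bounds without the factor $d$ in the sample size that appears in Theorem \ref{thm:universal}.

\begin{thm}
\label{thm:iso}
Let $\bA=\bI$.
\begin{enumerate}
\item[(1)] Assume \eqref{eq:model} and $n\ge k$, and let the features be i.i.d.\ with isotropic directions. With probability at least $1-2\delta$,
\[
\norm{\widehat\bbeta-\bbeta^*}_2^2\le C\sigma^2k/N_k .
\]
\item[(2)] Let $k_0:=\lceil d/2\rceil\le n$ and $\bbeta^*\sim N(\bzero,b^2\bI)$. There is a noise and corruption scheme obeying \eqref{eq:model} such that, for every $\bX$ with
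\[
b^2N_{k_0}\log(e+n\eps/d)\le\sigma^2/32,
\]
every estimator has Euclidean error at least $cb\,d^{1/2}$ with probability at least $3/4$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (2) bounds the squared error below by $c\sigma^2k_0/\{N_{k_0}\log(e+n\eps/d)\}$. The weights that prove part (1) are explicit. Keep the $m$ observations with the largest feature norms, apply $\ell_2$-norm shrinkage at the $k$th largest norm, and scale each response by the same factor as its feature vector.
\end{rem}

Theorem \ref{thm:iso} leaves a logarithmic gap between the bounds. The next result shows that statistical query (SQ) algorithms obey a lower bound without that factor. Such an algorithm accesses the law of one observation through the oracle $\mathrm{VSTAT}(n)$ of \citet{FGR17}, which models a sample of size $n$. Given a function $\psi(\bx,z)\in[0,1]$ with mean $p$, the oracle returns any number within $\max[1/n,\{p(1-p)/n\}^{1/2}]$ of $p$.

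\begin{thm}
\label{thm:sq}
Fix $\eps\in(0,1/2)$, $D\ge1$ and $c_0>0$. Let the law of $\bx$ be invariant under permutations and sign changes of the coordinates. Suppose that $n\le d^D$ and $T>0$ satisfy
\[
n\,\EE\bigl\{(\norm{\bx}_2/T)\,1_{\{\norm{\bx}_2>T\}}\bigr\}\le d^{1-c_0}.
\]
For every algorithm making at most $d^D$ queries to $\mathrm{VSTAT}(n)$, there are a model \eqref{eq:model} with $N(0,\sigma^2)$ noise and valid oracle answers under which its Euclidean error is at least $c\sigma d^{1/2}/T$ with probability at least $1-C/d$.
\end{thm}

The proof follows the moment matching method of \citet{DKS17}, using duality on the discrete cube as in \citet{DFT15}. The computational barrier for Gaussian features is due to \citet{DGKPX26}.

\section{Power-law features}

We now evaluate the bounds for two classes of heavy-tailed features. The second includes i.i.d.\ Student's $t$ coordinates, which \citet{ZZ17} use in their simulations.

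\begin{cor}
\label{cor:rates}
Fix $\alpha,c_0,C_0>0$. Assume \eqref{eq:model} with i.i.d.\ features, and let $\bA=\bI$, $\delta=1/n$ and $n\ge Cd\log(en)$. Put $\bar\eps:=\eps+d/n$ and $\vartheta:=(1/2-1/\alpha)_+$. Consider the following two cases.
\begin{enumerate}
\item[(1)] $\PP(|\bv^\top\bx|>t)\ge c_0t^{-\alpha}$ for all unit vectors $\bv$ and all $t\ge1$. Set
\[
\varrho:=\sigma\,\bar\eps^{\,\vartheta}(d/n)^{1/\alpha}.
\]
\item[(2)] The coordinates of $\bx$ are i.i.d.\ and symmetric, with $c_0t^{-\alpha}\le\PP(|x_1|>t)\le C_0t^{-\alpha}$ for all $t\ge1$. Set
\[
\varrho:=\sigma\min\bigl\{\bar\eps^{\,1/2},\ \bar\eps^{\,\vartheta}d^{1/2}n^{-1/\alpha}\bigr\}.
\]
\end{enumerate}
In both cases $\norm{\widehat\bbeta-\bbeta^*}_2\le C\varrho(\log n)^C$ with probability at least $1-C/n$. Conversely, take the multivariate $t_\alpha$ distribution in case (1), or any distribution in case (2). Then every estimator has error at least $c\varrho(\log n)^{-C}$ with probability at least $1/2$ under some model \eqref{eq:model}.
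\end{cor}

Without corruption and with $\alpha>2$, both rates equal $\sigma(d/n)^{1/2}$, and the tails are irrelevant. With a fixed $\eps>0$, the exponent of $n$ is $-1/\alpha$, so heavier tails give faster convergence. For $\alpha<2$, the rate is faster than what uncorrupted Gaussian features allow.

\begin{cor}
\label{cor:threshold}
Fix $\eps\in(0,1/2)$ and $c_0>0$. Let the coordinates of $\bx$ be i.i.d.\ from a fixed symmetric, nondegenerate distribution, and let $d\to\infty$.
\begin{enumerate}
\item[(1)] If $\EE|x_1|^p<\infty$ for some $p>2$ and $n\le d^{p/2-c_0}$, every algorithm making polynomially many queries to $\mathrm{VSTAT}(n)$ has worst-case Euclidean error at least $c\sigma$, with probability tending to one.
\item[(2)] If $\PP(|x_1|>t)\asymp t^{-\alpha}$ for $t\ge1$, with $\alpha>2$, this lower bound holds for $n\le d^{\alpha/2-c_0}$. For $n\ge d^{\alpha/2+c_0}$, the estimator of Corollary \ref{cor:rates} satisfies $\norm{\widehat\bbeta-\bbeta^*}_2/\sigma\to0$ in probability.
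\item[(3)] If $x_1\sim N(0,1)$, the lower bound holds for every polynomial $n$, while some estimator has error at most $C\sigma(\log n)^{-1/2}$, with probability tending to one, at $n=d^2$. Hence no SQ algorithm with polynomial resources improves the order of the factor $(\log n)^{1/2}$ in Theorem \ref{thm:universal}.
\end{enumerate}
\end{cor}

\section{Technical lemmas and proofs}

We use the following standard inequalities.
\begin{enumerate}
\item[(F1)] If $Z_i\in[0,1]$ are independent, then $\PP(\sum_iZ_i>2\sum_i\EE Z_i+t)\le e^{-t}$. This follows from $\EE e^{Z_i}\le e^{2\EE Z_i}$.
\item[(F2)] (\citet{Tro12}.) Let $\bZ_i$ be independent centered symmetric $d\times d$ matrices of norm at most $R$, with $\sum_i\EE\bZ_i^2\preceq V\bI$. Then $\PP\{\lambda_{\max}(\sum_i\bZ_i)>t\}\le d\exp\{-t^2/(2V+2Rt/3)\}$. For independent centered vectors in $\RR^d$ of norm at most $R$ and total variance at most $V$, the same bound holds for the norm of the sum, with the factor $d+1$ in place of $d$.
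\item[(F3)] (\citet{Tro12}.) If $\bzero\preceq\bZ_i\preceq R\bI$ are independent $d\times d$ matrices with $\sum_i\EE\bZ_i=\mu\bI$, then $\PP\{\lambda_{\min}(\sum_i\bZ_i)<\mu/2\}\le d\exp\{-\mu/(8R)\}$.
\item[(F4)] For i.i.d.\ $\bx_1,\ldots,\bx_n$ with $n\ge d$, with probability at least $1-\delta$, all $\bv\in\RR^d$ satisfy
\[
\#\{i:|\bx_i^\top\bv|>1\}\ge\frac n2\,\PP(|\bx^\top\bv|>1)-C\{d\log(en/d)+\log(1/\delta)\}.
\]
This is the Vapnik--Chervonenkis relative deviation inequality (\citet{BBL05}, Theorem 5.1) for unions of two half-spaces, a class of VC dimension $O(d)$.
\item[(F5)] (Hypercontractivity; \citet{OD14}, Chapter 9.) A polynomial $p$ of degree at most $K$ on the uniform cube $\{\pm1\}^d$ satisfies $\norm{p}_{L^q}\le(q-1)^{K/2}\norm{p}_{L^2}$ for $q\ge2$.
\end{enumerate}

The next lemma shows that corruption can erase small signals completely.

\begin{lem}
\label{lem:mask}
Let $a:=\sigma(\eps/2)^{1/2}$ and $H(t):=t\,1_{\{|t|>a\}}$. There is a noise and corruption scheme obeying \eqref{eq:model} under which
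\[
z_i=H(\bx_i^\top\bbeta^*)+G_i+\zeta_i .
\]
Here all the $G_i$ and $\zeta_i$ are independent given $\bX$, $G_i\sim N(0,\sigma^2/2)$, and the law of $\zeta_i$ depends on neither $\bX$ nor $\bbeta^*$.
\end{lem}

\begin{proof}
The case $\eps=0$ is trivial. Otherwise let $u:=\{\bx_i^\top\bbeta^*-H(\bx_i^\top\bbeta^*)\}/a\in[-1,1]$. Let $V$ equal $0$ with probability $1-\eps$ and $\pm a/\eps$ with probabilities $\eps(1\pm u)/2$. Then $\EE V=au$ and $\EE V^2=\sigma^2/2$, so $\xi_i:=G_i+V-au$ satisfies \eqref{eq:model}, and $y_i=H(\bx_i^\top\bbeta^*)+G_i+V$. Let $o_i$ be an independent Bernoulli$(\eps)$ variable. If $o_i=1$, replace $V$ by a variable equal to $\pm a/\eps$ with probabilities $\{1\mp(1-\eps)u\}/2$. The resulting variable $\zeta_i$ takes each of the values $\pm a/\eps$ with probability $\eps(2-\eps)/2$ and is zero otherwise, whatever the value of $u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:design}]
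We first recall the reweighting lemma of \citet{CLM15}: for every $I\subset[n]$ with $|I|=m$, some $\bw\in\cW$ supported on $I$ has $w_i=1$ for all but at most $dL=k/2$ indices in $I$. Here is a proof. For $\iota>0$, maximize $\sum_iw_i$ over the $\bw\in[0,1]^I$ with $Lw_i\bx_i\bx_i^\top\preceq\bM(\bw)+\iota\bI$ for all $i$. The $i$th constraint is equivalent to
\[
w_i\bx_i^\top\{\bM(\bw)+\iota\bI\}^{-1}\bx_i\le1/L .
\]
Increasing $w_i$ preserves all the other constraints. At a maximizer, the $i$th constraint is therefore tight whenever $w_i<1$. The left-hand sides sum to at most $d$, so there are at most $dL$ such indices. Now let $\iota\to0$ along a subsequence on which this set of indices is constant and the weights converge.

Fix $\bGamma\succeq\bzero$, put $a_i:=\bx_i^\top\bGamma\bx_i$, and relabel so that $a_1\ge\cdots\ge a_n$. Taking $I=[m]$ gives
\begin{equation}
\label{eq:band}
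\max_{\bw\in\cW}\tr\{\bM(\bw)\bGamma\}\ge B:=\sum_{k/2<i\le m}a_i .
\end{equation}
For any $\bv$, write $b_i:=(\bx_i^\top\bv)^2$. By homogeneity and the definition of $S_k$,
\begin{equation}
\label{eq:trim}
J_k\norm{\bA\bv}_2^2\le S_k(b_1,\ldots,b_n)\le2\sum_{k/2<i\le m}b_{(i)} .
\end{equation}
We choose $\bv$ in two ways.

First, let $\bg$ be a leading unit eigenvector of $\bGamma^{1/2}\bA^\top\bA\bGamma^{1/2}$, and let $\bv=\bGamma^{1/2}\bg$. Then $\norm{\bA\bv}_2^2\ge\tr(\bA\bGamma\bA^\top)/\rank(\bA)$, and $b_i\le a_i$ for all $i$. By \eqref{eq:trim},
\begin{equation}
\label{eq:rank}
J_k\tr(\bA\bGamma\bA^\top)\le2B\rank(\bA).
\end{equation}

Second, let $\bv\sim N(\bzero,\bGamma)$ and $h:=\log(en/m)$. The last sum in \eqref{eq:trim} is at most the sum of the $m-k/2$ largest $b_i$ among the indices $i>k/2$. Hence it is at most
\[
\sum_{k/2<i\le m}b_i+4ha_mm+\sum_{i>m}(b_i-4ha_m)_+ .
\]
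The first term has expectation $B$. For $i>m$ and a standard normal $G$,
\[
\EE(b_i-4ha_m)_+\le a_m\EE(G^2-4h)_+\le4a_me^{-h}\,\EE e^{G^2/4}\le6a_mm/n .
\]
Since $m\ge k$, we have $ma_m\le2B$. Taking expectations in \eqref{eq:trim} gives
\begin{equation}
\label{eq:round}
J_k\tr(\bA\bGamma\bA^\top)\le CBh .
\end{equation}

Let $\lambda:=cJ_k/\min\{\rank(\bA),h\}$ with $c$ small. By \eqref{eq:band}, \eqref{eq:rank} and \eqref{eq:round},
\[
\min_{\bGamma\succeq\bzero,\ \tr\bGamma=1}\ \max_{\bw\in\cW}\ \tr\bigl[\{\bM(\bw)-\lambda\bA^\top\bA\}\bGamma\bigr]\ge0 .
\]
Both sets are convex and compact, and the objective is affine in each variable. By the minimax theorem, one $\bw\in\cW$ satisfies $\bM(\bw)\succeq\lambda\bA^\top\bA$. Finally, $n/m\le\max(1,n\eps/k)$ implies $h\le2\log(e+n\eps/k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:impute}]
We condition on $\bX$, and all sums run over the retained indices. Note that $\eps\le\omega_i\le3/2$, $\ell_i/\omega_i\le1/L$ and
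\begin{equation}
\label{eq:budget}
\sum_iw_i\omega_i\le\eps m+dL\le2k .
\end{equation}
We treat large noise as additional corruption. Define
\[
h_i:=\sigma(\gamma\omega_i)^{-1/2},\qquad \cB:=\{i:o_i=1\text{ or }|\xi_i|>h_i\},\qquad e_i:=w_i^{1/2}\xi_i1_{\{|\xi_i|\le h_i\}} .
\]

\emph{The set $\cB$ is a minority in every direction.} By Chebyshev's inequality, $\PP(i\in\cB)\le\eps+\gamma\omega_i$. Hence
\[
\kappa_i\PP(i\in\cB)\le\eps+\gamma\omega_i+\gamma\eps/\omega_i+\gamma^2\le\eps+3\gamma<1/2 .
\]
Also $\kappa_i\ell_i\le2/L$ and $\sum_i\bu_i\bu_i^\top=\bI$. Apply (F2) to the matrices $\kappa_i\{1_{\{i\in\cB\}}-\PP(i\in\cB)\}\bu_i\bu_i^\top$, with $R=2/L$, $V=1/L$ and $t=\gamma$. Outside an event of probability at most $de^{-\gamma^2L/4}\le\delta/4$,
\begin{equation}
\label{eq:minority}
\sum_{i\in\cB}\kappa_i\bu_i\bu_i^\top\preceq\eta\bI .
\end{equation}

\emph{The remaining noise is small.} We have $\omega_ie_i^2\le\sigma^2/\gamma$, and $\EE\norm{\be}_\omega^2\le2\sigma^2k$ by \eqref{eq:budget}. By (F1), $\norm{\be}_\omega^2\le4\sigma^2k+\sigma^2L/\gamma$ outside an event of probability at most $e^{-L}\le\delta/4$. Next,
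\[
|\EE e_i|\le w_i^{1/2}\bigl(|\EE\xi_i|+\sigma^2/h_i\bigr)\le2\sigma(w_i\omega_i)^{1/2},
\]
so $\norm{\bU^\top\EE\be}_2^2\le8\sigma^2k$. The vectors $(e_i-\EE e_i)\bu_i$ have norm at most $2\sigma(\gamma L)^{-1/2}$ and total variance at most $\sigma^2d$. By (F2), their sum has norm at most $\sigma(dL/\gamma)^{1/2}$ outside an event of probability at most $(d+1)e^{-L/2}\le\delta/2$. Thus, with probability at least $1-\delta$, we have \eqref{eq:minority} and
\begin{equation}
\label{eq:noise}
\norm{\be}_\omega^2+\norm{\bU^\top\be}_2^2\le C\sigma^2k .
\end{equation}
The rest of the proof is deterministic.

\emph{Analysis of the program.} Define $\btheta^*$ by $\bu_i^\top\btheta^*=\widetilde\bx_i^\top\bbeta^*$ for all $i$, and put $\bt^\circ:=\bU\btheta^*+\be$. Then $t_i^\circ=\widetilde z_i$ for $i\notin\cB$. Let $\Lambda^\circ$ be evaluation at $\bt^\circ$, and let $\Lambda_i^\circ:=1_{\{i\in\cB\}}\Lambda^\circ$. These functionals are feasible by \eqref{eq:minority}. Their objective value is
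\[
E:=\norm{\be-\bU\bU^\top\be}_\omega^2\le2\norm{\be}_\omega^2+3\norm{\bU^\top\be}_2^2\le C\sigma^2k .
\]
Now take any feasible point with objective value at most $E$. Define the affine functions
\[
p_i:=\bu_i^\top\bU^\top(\bt-\bt^\circ),\qquad \br:=(\bI-\bU\bU^\top)(\bt-\bt^\circ).
\]
They satisfy $p_i+r_i=t_i-t_i^\circ$ and $\sum_ip_ir_i=0$, and $\Lambda[\norm{\br}_\omega^2]\le4E$. In particular,
\[
Y:=\Lambda\bigl[\norm{\bU^\top(\bt-\bt^\circ)}_2^2\bigr]=\sum_i\Lambda[p_i(p_i+r_i)] .
\]
For $i\notin\cB$ we have $p_i+r_i=t_i-\widetilde z_i$. Constraint (b) and the Cauchy--Schwarz inequality for $\Lambda-\Lambda_i$ then give $\Lambda[p_i(p_i+r_i)]=\Lambda_i[p_i(p_i+r_i)]$. For every $i$ we have the pointwise inequality
\[
p_i(p_i+r_i)\le\kappa_ip_i^2+\omega_ir_i^2/(4\gamma).
\]
Applying $\Lambda_i$ for $i\notin\cB$ and $\Lambda$ for $i\in\cB$, and using $\Lambda_i[r_i^2]\le\Lambda[r_i^2]$, we obtain
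\[
Y\le\sum_{i\notin\cB}\kappa_i\Lambda_i[p_i^2]+\sum_{i\in\cB}\kappa_i\Lambda[p_i^2]+\frac{\Lambda[\norm{\br}_\omega^2]}{4\gamma}\le2\eta Y+\frac E\gamma .
\]
The first sum is bounded by (c) with $\btheta=\bU^\top\bt^\circ$, and the second by \eqref{eq:minority}. Since $1-2\eta=8\gamma$, we conclude that $Y\le E/(8\gamma^2)$.

Together with the bound on the objective, this bounds $\Lambda[\norm{\bt}_2^2]$. By (a), the feasible points with objective value at most $E$ therefore form a compact set, so a minimizer exists. For any minimizer,
\[
(\widehat\bbeta-\bbeta^*)^\top\bM(\bw)(\widehat\bbeta-\bbeta^*)=\norm{\bU^\top\Lambda[\bt]-\btheta^*}_2^2\le2Y+2\norm{\bU^\top\be}_2^2\le C\sigma^2k .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The optimal weights depend on $\bX$ only and satisfy $\bM(\bw)\succeq\widehat\lambda\bA^\top\bA$. Apply Lemmas \ref{lem:impute} and \ref{lem:design}.
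\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
With $a$ and $H$ as in Lemma \ref{lem:mask}, put $\phi(t):=\min\{H(t)^2/\sigma^2,1\}$. We claim that
\begin{equation}
\label{eq:necessary}
\EE\phi(\bx^\top\bv)\ge\frac1{10n}\qquad\text{whenever }\norm{\bA\bv}_2=3r .
\end{equation}
Use the scheme of Lemma \ref{lem:mask} with $\bbeta^*=\bzero$ and with $\bbeta^*=\bv$. Given $\bx$, the Hellinger affinity between the two response distributions is at least $\exp\{-H(\bx^\top\bv)^2/(4\sigma^2)\}\ge1-\phi(\bx^\top\bv)$. If \eqref{eq:necessary} failed, the two laws of $n$ observations would have affinity at least $0.9$, and hence total variation distance at most $0.19^{1/2}<1/2$. But the event $\norm{\bA\check\bbeta}_2\le r$ has probability at least $3/4$ under the first law and at most $1/4$ under the second. This proves the claim.

For $0<y<1$, the set $\{\bx:\phi(\bx^\top\bv)>y\}$ equals $\{\bx:|\bx^\top\bv|>\max(a,\sigma y^{1/2})\}$. We apply (F4) to the $n'$ observations and integrate over $y$. With probability at least $1-\delta$, all $\bv$ with $\norm{\bA\bv}_2=3r$ satisfy
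\[
\sum_{i=1}^{n'}\phi(\bx_i^\top\bv)\ge\frac{n'}{20n}-C\{d\log(en'/d)+\log(1/\delta)\}\ge2k,
\]
provided that $C_1$ is large enough.

Fix such a $\bv$, put $b_i:=(\bx_i^\top\bv)^2$, and compute $m$ and $S_k$ with sample size $n'$. If $m<n'$ and $b_{(m+1)}>a^2$, then $m\ge k/\eps$, so $S_k(b_1,\ldots,b_{n'})\ge ma^2\ge\sigma^2k/2$. Otherwise $\phi$ vanishes at all ranks beyond $m$, so
\[
2k\le k+\sigma^{-2}\sum_{k<i\le m}b_{(i)},
\]
and $S_k(b_1,\ldots,b_{n'})\ge\sigma^2k$. Hence $J_k\ge\sigma^2k/(18r^2)$. Since $n'/k\le Cn\log(en)$, Theorem \ref{thm:fixed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
Relabel the observations in decreasing order of $\norm{\bx_i}_2$, breaking ties by index.

\emph{Part (1).} Let $\tau:=\norm{\bx_k}_2$. We may assume that $\tau>0$, since otherwise $N_k=0$. Put $w_i:=\min(1,\tau^2/\norm{\bx_i}_2^2)$ for $i\le m$ and $w_i:=0$ for $i>m$. Given all the norms, the matrices $w_i\bx_i\bx_i^\top$ are independent, they have norm at most $\tau^2$, and their expectations sum to $N_k\bI$. Moreover $N_k\ge k\tau^2/d=2L\tau^2$. By (F3), with probability at least $1-de^{-L/4}\ge1-\delta$,
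\[
\bM(\bw)\succeq(N_k/2)\bI\succeq L\tau^2\bI\succeq Lw_i\bx_i\bx_i^\top\qquad\text{for all }i .
\]
On this event $\bw\in\cW$ and $\widehat\lambda\ge N_k/2$. Now apply the first bound of Theorem \ref{thm:fixed}.

\emph{Part (2).} Use the scheme of Lemma \ref{lem:mask}. Let $\PP$ be the joint law of $\bbeta^*$ and the responses. Let $\QQ$ be the law obtained by replacing $H(\bx_i^\top\bbeta^*)$ with zero for all $i\ge k_0$. Then
\[
\mathrm{KL}(\PP\,\|\,\QQ)\le\sigma^{-2}\sum_{i\ge k_0}\EE H(\bx_i^\top\bbeta^*)^2 .
\]
Put $m_0:=m_{k_0}$, $h:=\log(en/m_0)\le2\log(e+n\eps/d)$ and $s_i^2:=b^2\norm{\bx_i}_2^2$. The hypothesis implies $b^2dN_{k_0}\le\sigma^2k_0/(8h)$. The indices $k_0\le i\le m_0$ therefore contribute at most $k_0/8$ to the divergence. If there are indices $i>m_0$, then $m_0\ge k_0/\eps$, and for these indices
\[
s_i^2\le\frac{\sigma^2k_0}{8hm_0}\le\frac{a^2}{4h}.
\]
With $G$ standard normal, this gives
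\[
\EE H(\bx_i^\top\bbeta^*)^2\le s_i^2\,\EE(G^21_{\{G^2>4h\}})\le s_i^2e^{-h}\,\EE(G^2e^{G^2/4})\le\frac{3\sigma^2k_0}{8n}.
\]
Hence $\mathrm{KL}(\PP\,\|\,\QQ)\le k_0$.

Choose a subspace of dimension $k_0$ orthogonal to $\bx_1,\ldots,\bx_{k_0-1}$. Under $\QQ$, the projection of $\bbeta^*$ onto this subspace is independent of the responses. Let $\cE$ be the event that a given estimator has error at most $e^{-9}bk_0^{1/2}$. A ball of radius $R$ in $\RR^{k_0}$ has volume at most $(2\pi eR^2/k_0)^{k_0/2}$, and the density of the projection is at most $(2\pi b^2)^{-k_0/2}$. Thus $\QQ(\cE)\le e^{-8k_0}$. By the data processing inequality,
\[
\PP(\cE)\le\frac{\mathrm{KL}(\PP\,\|\,\QQ)+\log2}{\log\{1/\QQ(\cE)\}}\le\frac14 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
By scaling, let $\sigma=1$. Put $K:=\lceil2D\rceil$ and $W:=\EE\{(\norm{\bx}_2/T)1_{\{\norm{\bx}_2>T\}}\}$. We may assume that $d$ is large. Write $\bx=\brho\circ\bsig$, the entrywise product of the absolute values and the signs, using fair coins for the signs of zero coordinates. Then $\bsig$ is uniform on $\{\pm1\}^d$ and independent of $\brho$.

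For $\bs\in\{\pm1\}^d$ we take $\bbeta^*=c_1\bs/T$, with a small constant $c_1\le1$. Set
\[
\bpi:=\bsig\circ\bs,\qquad t:=\bx^\top\bbeta^*=c_1\brho^\top\bpi/T,\qquad R:=\max(1,\norm{\brho}_2/T),\qquad q(z):=\frac{e^{-|z|/R}}{2R}.
\]
Given $\brho$, the variable $t/R$ is sub-Gaussian with variance proxy $c_1^2$. The standard normal density $\varphi$ satisfies
\begin{equation}
\label{eq:dominate}
\varphi(z-t)\le CRe^{|t|/R}q(z).
\end{equation}
Let $\chi_S(\bpi):=\prod_{j\in S}\pi_j$, and let $\cV$ be the span of the $\chi_S$ with $|S|\le K$ or $|S|\ge d-K$. Each $p\in\cV$ is an orthogonal sum $p_1+\chi_{[d]}p_2$, where $p_1$ and $p_2$ have degree at most $K$. By (F5), for every integer $j\ge1$,
\begin{equation}
\label{eq:hyper}
\norm{p}_{L^{2j}}\le C_j\norm{p}_{L^2}\qquad\text{for all }p\in\cV .
\end{equation}

\emph{Construction.} We construct a conditional density $f(z\mid\brho,\bpi)$ with the following properties.
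\begin{enumerate}
\item[(i)] $f(z\mid\brho,\bpi)\ge(1-\eps)\varphi(z-t)+c_2q(z)$ for a constant $c_2>0$.
\item[(ii)] $\EE_{\bpi}\int f^2/q\,dz\le CR$.
\item[(iii)] If $\norm{\brho}_2\le T$, then $f(z\mid\brho,\cdot)$ is orthogonal to every nonconstant $\chi_S\in\cV$, for each $z$.
\item[(iv)] $f$ is invariant under simultaneous permutations of the coordinates of $\brho$ and $\bpi$.
\end{enumerate}
By (i), $f$ is the response density of a model \eqref{eq:model} with Gaussian noise, in which a corrupted response is drawn from the density $\{f-(1-\eps)\varphi(\cdot-t)\}/\eps$.

If $\norm{\brho}_2>T$, take $f:=(1-\eps)\varphi(z-t)+\eps q(z)$. Property (ii) follows from \eqref{eq:dominate}.

Now let $\norm{\brho}_2\le T$, so that $R=1$, and put $\cE:=\{\bpi:|t|\le\eps/2\}$. The envelope $\bar\varphi(z):=\sup_{|u|\le\eps/2}\varphi(z-u)$ has integral at most $1+\eps/2$. Hence $\nu:=(1-\eps)\bar\varphi+\eps'q$ is a density for some $\eps'\ge\eps/2$, and $\nu\le Cq$. Define
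\[
F(z,\bpi):=(1-\eps)\{\varphi(z-t)-\nu(z)\}\,1_{\{\bpi\notin\cE\}} .
\]
Then $\int F\,dz=0$. By \eqref{eq:dominate} and the sub-Gaussian bound, both $\PP(\cE^c\mid\brho)$ and $\sup_z\norm{F(z,\cdot)}_{L^2}/q(z)$ tend to zero as $c_1\to0$, uniformly in $d$ and $\brho$.

By \eqref{eq:hyper} and H\"older's inequality, every $p\in\cV$ satisfies
\[
\norm{p}_{L^2}\le C\norm{p}_{L^1}\le C\norm{p1_{\cE}}_{L^1}+C\,\PP(\cE^c\mid\brho)^{1/2}\norm{p}_{L^2}.
\]
For small $c_1$ this gives $\norm{p}_{L^2}\le2C\norm{p1_\cE}_{L^1}$, and consequently
\[
|\EE_{\bpi}\{F(z,\bpi)p(\bpi)\}|\le\frac{\eps q(z)}8\,\norm{p1_\cE}_{L^1}.
\]
By the Hahn--Banach theorem, there is a function $G_0(z,\cdot)$ that is supported on $\cE$, is bounded by $\eps q(z)/8$, and has the same inner products with $\cV$ as $F(z,\cdot)$. Choose the one of least $L^2$ norm. It is unique, so this choice is measurable and commutes with permutations. Put
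\[
G(z,\bpi):=G_0(z,\bpi)-q(z)\int G_0(z',\bpi)\,dz',\qquad f:=\nu+F-G .
\]
The function $G$ is supported on $\cE$ and satisfies $|G|\le\eps q/4$ and $\int G\,dz=0$. Since $\int F\,dz=0$, it has the same inner products with $\cV$ as $G_0$. Therefore $f$ integrates to one and satisfies (iii) and (iv). On $\cE$ we have $f\ge(1-\eps)\bar\varphi+\eps q/4$, and off $\cE$ we have $f=(1-\eps)\varphi(z-t)+\eps\nu$. This proves (i). Finally, $f\le Ce^{|t|}q$ proves (ii).

\emph{Fourier expansion.} Let $\PP_{\bs}$ be the resulting law of $(\brho,\bsig,z)$, and let $\QQ$ be the law under which $z$ has the conditional density $q$ instead. Expanding in $\bpi$ gives
\[
\frac{d\PP_{\bs}}{d\QQ}=\sum_{S\subset[d]}\chi_S(\bs)\,g_S,
\]
where $g_S$ is $\chi_S(\bsig)$ times a function of $(\brho,z)$. The $g_S$ are orthogonal in $L^2(\QQ)$, and they are centered for $S\ne\emptyset$. By (iv) and the exchangeability of $\brho$, the norm of $g_S$ depends only on $|S|$. By (ii), $\sum_S\norm{g_S}^2\le C(1+W)$. By (ii) and (iii), the sum over the nonconstant $\chi_S\in\cV$ is at most $CW$. Dividing by $\binom d{|S|}$, we obtain for $S\notin\{\emptyset,[d]\}$ that
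\begin{equation}
\label{eq:levels}
\norm{g_S}^2\le CW/d\quad\text{if }\chi_S\in\cV,\qquad \norm{g_S}^2\le C(1+W)d^{-K-1}\quad\text{otherwise}.
\end{equation}

\emph{The oracle.} Answer each query $\psi$ by $\EE_\QQ\{\psi(g_\emptyset+g_{[d]})\}$, which does not depend on $\bs$. If $\chi_{[d]}(\bs)=1$, the error of this answer is
\[
\sum_{S\notin\{\emptyset,[d]\}}\chi_S(\bs)\,\EE_\QQ(\psi g_S)=E_1(\bs)+E_2(\bs),
\]
where $E_1$ collects the terms with $\chi_S\in\cV$. For uniform $\bs$, Bessel's inequality and \eqref{eq:levels} give
\[
\EE E_1^2\le\frac{CW}d\var_\QQ(\psi),\qquad \EE E_2^2\le\frac{C(1+W)}{d^{K+1}}\var_\QQ(\psi).
\]
By (i), $\PP_{\bs}\ge c_2\QQ$. The mean $p$ of $\psi$ under $\PP_{\bs}$ thus satisfies $p(1-p)\ge\var_{\PP_{\bs}}(\psi)\ge c_2\var_\QQ(\psi)$, so the oracle may err by $\{c_2\var_\QQ(\psi)/n\}^{1/2}$. Apply \eqref{eq:hyper} to $E_1$ with $j=\lceil(D+1)/c_0\rceil$, and Chebyshev's inequality to $E_2$. The probability that $|E_1+E_2|$ exceeds the permitted error is at most
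\[
C(nW/d)^j+Cn(1+W)d^{-K-1}\le Cd^{-D-1}.
\]

Draw $\bs$ uniformly subject to $\chi_{[d]}(\bs)=1$, which at most doubles these probabilities. Run the algorithm with the above answers. Its queries and its output are then independent of $\bs$, and with probability at least $1-C/d$ all the answers are valid. On that event the run coincides with the run against the valid oracle that returns the true mean whenever the above answer is invalid. With probability at least $1-2e^{-d/8}$, the output fails to have the sign of $s_j$ in at least $d/4$ coordinates $j$, so its error is at least $c_1d^{1/2}/(2T)$. Averaging over $\bs$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Here $k\asymp d\log n$. Both $m/k$ and $m_{k_0}/k_0$ equal $1/\bar\eps$ up to a factor $C\log n$.

\emph{Upper bounds.} For $k\le j\le m$ we have $S_k(a_1,\ldots,a_n)\ge ja_{(j)}$. We use this with $j=k$ and with $j=\min(m,\lfloor c'n\rfloor)$, where $c'$ is a small constant. The second value is at least $k$ and is of order $m$.

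In case (1), (F4) shows that with probability at least $1-1/n$, the $j$th largest $|\bx_i^\top\bv|$ is at least $(c'n/j)^{1/\alpha}$ for every unit $\bv$ and both values of $j$. Hence
\[
J_k/k\ge c(n/k)^{2/\alpha}(m/k)^{2\vartheta},
\]
and Theorem \ref{thm:fixed} applies.

In case (2), independence gives $\PP(\norm{\bx}_2>t)\ge c\min(1,dt^{-\alpha})$ for $t\ge1$. Counting the coordinates with $|x_l|>1$ gives $\PP(\norm{\bx}_2^2\ge cd)\ge c$. By the binomial Chernoff bound, with probability at least $1-C/n$ the $j$th largest squared norm is at least $c\{d+(nd/j)^{2/\alpha}\}$ for both values of $j$. Hence
\[
N_k/k\ge c\bigl\{m/k+d^{-1}(nd/k)^{2/\alpha}(m/k)^{2\vartheta}\bigr\},
\]
and Theorem \ref{thm:iso}(1) applies.

\emph{Lower bounds.} Suppose that numbers $t_j$ satisfy $\PP(\norm{\bx}_2^2>t_j)\le j/(50n)$ for all $j\in[n]$. The $j$th largest squared norm then exceeds $t_j$ with probability at most $\binom nj\{j/(50n)\}^j\le(e/50)^j$. With probability at least $0.9$, this happens for no $j$.

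For the multivariate $t_\alpha$ distribution, $\bx=\bg/(V/\alpha)^{1/2}$ with independent $\bg\sim N(\bzero,\bI)$ and $V\sim\chi^2_\alpha$. Thus
\[
\PP(\norm{\bx}_2^2>dt^2)\le Ct^{-\alpha}\,\EE(\norm{\bg}_2^2/d)^{\alpha/2}\le Ct^{-\alpha},
\]
and we can take $t_j=Cd(n/j)^{2/\alpha}$.

In case (2), put $y:=(Cnd/j)^{2/\alpha}$ with $C$ large. Then $\max_lx_l^2\le y$ outside an event of probability at most $j/(100n)$. By (F1), outside an event of probability at most $1/(100n)$,
\[
\sum_{l=1}^d\min(x_l^2,y)\le2d\,\EE\min(x_1^2,y)+y\log(100n).
\]
The first term on the right is at most $Cd\log n$ if $\alpha\ge2$, and at most $Cdy^{1-\alpha/2}\le Cy$ if $\alpha<2$. We can therefore take $t_j=C\{d+(nd/j)^{2/\alpha}\}\log n$.

Summing these bounds, we find that with probability at least $0.9$, $N_{k_0}$ is at most $C(\log n)^2$ times
\[
d\,(n/d)^{2/\alpha}\,\bar\eps^{\,-2\vartheta}\quad\text{in case (1)},\qquad d/\bar\eps+n^{2/\alpha}\,\bar\eps^{\,-2\vartheta}\quad\text{in case (2)}.
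\]
In both cases $N_{k_0}\le C(\log n)^2\sigma^2d/\varrho^2$. Apply Theorem \ref{thm:iso}(2) with the deterministic value $b^2=c\varrho^2/\{d(\log n)^3\}$, and average over $\bbeta^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
\emph{Part (1).} We may assume that $\EE x_1^2=1$. For $u\ge2d$, put $Y_l:=x_l^21_{\{x_l^2\le u\}}$ and $p':=\min(2,p/2)>1$. Then $\EE Y_l^2\le Cu^{2-p'}$, and $\EE Y_l^{2j}\le Cu^{2j-p/2}$ for integers $j\ge p/4$. Markov's and Rosenthal's inequalities give
\begin{align*}
\PP(\norm{\bx}_2^2>u)&\le d\,\PP(x_1^2>u)+\PP\Bigl\{\sum_l(Y_l-\EE Y_l)>u/2\Bigr\}\\
&\le C_j\bigl\{du^{-p/2}+(du^{-p'})^j\bigr\}\le Cdu^{-p/2},
\end{align*}
where we choose $j$ so large that $j(p'-1)\ge p/2$. With $T=(2d)^{1/2}$, integration yields
\[
\EE\bigl\{(\norm{\bx}_2/T)1_{\{\norm{\bx}_2>T\}}\bigr\}\le Cd^{1-p/2}.
\]
Theorem \ref{thm:sq} now applies with $c_0/2$ in place of $c_0$.

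\emph{Part (2).} Apply part (1) with $p<\alpha$ sufficiently close to $\alpha$. The upper bound follows from Corollary \ref{cor:rates}(2).

\emph{Part (3).} The lower bound follows from part (1), since all moments are finite. For the upper bound we use the extreme observations in each direction, in the spirit of \citet{DGKPX26}. Let $t_0:=(\log d)^{1/2}/2$, and put $I_{\bv}:=\{i:|\bx_i^\top\bv|>t_0\}$ for unit vectors $\bv$. By (F4), with probability tending to one, all these sets have at least $d^{3/2}/4$ elements. By Sauer's lemma, there are at most $\exp(Cd\log d)$ distinct ones.

Given $\bX$, the events $\{o_i=0,\ |\xi_i|\le\sigma\gamma^{-1/2}\}$ are independent and have probability at least $1/2+7\gamma$. By Hoeffding's inequality and a union bound, with probability tending to one the vector $\bbeta=\bbeta^*$ has the following property: $|z_i-\bx_i^\top\bbeta|\le\sigma\gamma^{-1/2}$ for a strict majority of the indices in every $I_{\bv}$. Let $\check\bbeta$ be any vector with this property. If $\check\bbeta\ne\bbeta^*$, take $\bv$ parallel to $\check\bbeta-\bbeta^*$. The two majorities in $I_{\bv}$ share an index, so $t_0\norm{\check\bbeta-\bbeta^*}_2\le2\sigma\gamma^{-1/2}$.
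\end{proof}

\end{document}
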